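# THE PRICE OF AN UNKNOWN LOSS FUNCTION IN POINTWISE ADAPTIVE ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G07; Secondary 62C20, 62G20.

*Key words and phrases.* Pointwise adaptive estimation, choice of loss, modulus of continuity, exact constants.

**Abstract.** The sharp adaptive procedure of Lepski and Spokoiny is tuned to the power $p$ of the loss. We determine, in Gaussian white noise, how far this dependence can be removed.

First let the function class be known. For any linear functional and any convex class we construct one estimator whose $L_p$ risk is at most twice the minimax risk for all $p\ge1$, at every noise level. The same holds for confidence radii at all error probabilities up to $0.15$. The constant 2 cannot be lowered. On a Hölder class of order $\beta$, the exact factor for large $p$ among rate optimal estimators is $2^{1/(2\beta+1)}$.

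Next let the smoothness be unknown. For finite families of Hölder classes we describe the risks attainable under all powers simultaneously. No estimator has the adaptive rate for every $p$. The smallest worst-case ratio to the minimax risk grows as a power of the inverse noise level. We find its exponent for any interval of smoothness, and its exact asymptotics for finite families with $\beta\le2$.

## 1. Introduction

A minimax estimator is built for a class of functions and for a loss. The theory of adaptation removes the dependence on the class and keeps the loss fixed.

Consider the value of a function at a point, observed in white noise of level $\varepsilon$. Lepski (1990) showed that adaptation here has a logarithmic price, and Lepski and Spokoiny (1997) found this price exactly. Under the loss $|x|^p$, on the Hölder class $\Sigma(\beta,L)$ with $\beta<\beta^*\le2$, their optimal accuracy is

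$$v_\beta L^{1-\gamma}\Big(2p(\gamma^*-\gamma)\,\varepsilon^2\ln\frac1\varepsilon\Big)^{\gamma/2},\qquad \gamma=\frac{2\beta}{2\beta+1}.\tag{1.1}$$

Here $\gamma^*$ corresponds to the largest smoothness $\beta^*$, and $v_\beta$ is an optimal recovery constant. The power $p$ enters both this formula and the thresholds of their procedure. We ask whether their result can be improved by taking $p$ out of the procedure, as $\beta$ and $L$ were.

Later work on this problem also fixes the loss. This applies to the exact constants of Tsybakov (1998) and Klemelä and Tsybakov (2001), to the general theory of Cai and Low (2005), and to the worst-case adaptation cost studied by Shihab and Habib (2026). For a known convex class, Donoho (1994) showed that affine estimators are nearly minimax, with a different estimator for each loss. Korostelev (1996) studied minimax large deviations at a given threshold.

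The closest question has been asked about confidence levels. Devroye, Lerasle, Lugosi and Oliveira (2016) obtain level-free estimators of a mean, at the cost of a constant factor, by intersecting confidence intervals. They also show that this can fail when the variance is unknown. Ma, Verchand and Samworth (2024) determine minimax quantiles up to constant factors in several models. Schmidt-Hieber (2013) treats all global $L^p$ norms at once, but there $p$ refers to integration in space. We know of no sharp constants for adaptation to the loss in the present problem.

The answer depends on whether the class is known. If it is, an unknown power costs at most a factor 2, for every convex class, and this is best possible. If the smoothness is unknown too, the cost is a power of $1/\varepsilon$. The second statement comes from a description of all attainable risks: the $L_1$ risks of an estimator determine the best it can do under every other power.

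We use several known tools. The link between moduli and affine estimators is due to Donoho (1994) and, for two classes, to Cai and Low (2005). The max–min of pairwise estimators in Section 3 is the device of Juditsky and Nemirovski (2018). The lower bounds are two-point arguments in the tradition of Bahadur (1960), Lepski (1990) and Brown and Low (1996).

Section 2 treats a known class and Section 3 treats unknown smoothness. Section 4 states what remains open. Most proofs are in Section 5.

## 2. Estimation on a Given Class

In this section the class is fixed and only the loss is unknown.

**2.1. Model.** We observe

$$dX(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad t\in[0,1],$$

where $f$ lies in a convex set $F$ of square integrable functions. We estimate a linear functional $\theta(f)$. For an estimator $T$ put

$$R_p(T,F)=\sup_{f\in F}\big(E_f|T-\theta(f)|^p\big)^{1/p},\qquad M_p(F)=\inf_TR_p(T,F),$$

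$$Q_\alpha(T,F)=\inf\Big\{x:\sup_{f\in F}P_f(|T-\theta(f)|>x)\le\alpha\Big\},\qquad N_\alpha(F)=\inf_TQ_\alpha(T,F).$$

We drop $F$ when it is clear. The modulus of continuity, in units of the noise, is

$$\omega(u)=\sup\{\theta(f)-\theta(g):f,g\in F,\ \|f-g\|\le\varepsilon u\}.$$

It is nonnegative, nondecreasing and concave. We assume it finite, since otherwise all the risks considered are infinite. Throughout, $\xi$ is a standard normal variable with density $\varphi$, and $\bar\Phi(x)=P(\xi>x)$.

**2.2. Hölder classes.** Let $m$ be the largest integer smaller than $\beta$. The class $\Sigma(\beta,L)$ consists of the functions with $|f^{(m)}(t)-f^{(m)}(s)|\le L|t-s|^{\beta-m}$. On these classes we always take $\theta(f)=f(t_0)$ with $t_0\in(0,1)$. Put

$$v_\beta=\sup\Big\{g(0):g\in\Sigma(\beta,1)\text{ on }\mathbb R,\ \int_{\mathbb R}g^2\le1\Big\},\qquad G(\delta)=v_\beta L^{1-\gamma}\delta^\gamma,$$

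with $\gamma$ as in (1.1). Note that $1-\gamma=1/(2\beta+1)$.

**2.3. Main Results. 1. A universal bound.** The estimator $\hat T$, described in Section 2.5, depends only on $F$, $\theta$ and $\varepsilon$.

**Theorem 2.1.** *For every convex $F$, every linear $\theta$ and every $\varepsilon>0$,*

$$R_p(\hat T)\le2M_p\quad\text{for all }p\ge1,\qquad Q_\alpha(\hat T)\le2N_\alpha\quad\text{for all }\alpha\in(0,0.15].$$

**2.4. Main Results. 2. Optimality.** On a Hölder class the same estimator does better for large $p$.

**Theorem 2.2.** *Let $F=\Sigma(\beta,L)$ with any $\beta>0$. Let $\varepsilon\to0$, $p=p_\varepsilon\to\infty$ and $\varepsilon^2p\to0$. Then*

$$M_p\sim e^{-\gamma/2}G(\varepsilon\sqrt{\gamma p}),\qquad R_p(\hat T)\le\big(2^{1/(2\beta+1)}+o(1)\big)M_p.\tag{2.1}$$

The next result shows that this factor is unavoidable.

**Theorem 2.3.** *Under the conditions of Theorem 2.2, any estimators $T_\varepsilon$ with $R_1(T_\varepsilon)=o(M_p)$ satisfy*

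$$R_p(T_\varepsilon)\ge\big(2^{1/(2\beta+1)}-o(1)\big)M_p.$$

*Moreover, each of the quantities*

$$\inf_T\sup_{p\ge1}\frac{R_p(T)}{M_p},\qquad \inf_T\sup_{\alpha\le0.15}\frac{Q_\alpha(T)}{N_\alpha}$$

*has lower limit at least $2^{1/(2\beta+1)}$ as $\varepsilon\to0$.*

Letting $\beta\to0$, we see that neither constant 2 in Theorem 2.1 can be reduced.

*Remark 2.1.* Since $M_1\asymp\varepsilon^\gamma$, the condition on $T_\varepsilon$ holds for every estimator that has the minimax rate under some fixed power.

**2.5. Estimation Procedure.** Suppose a line $2b+su$ with $s\ge0$ lies above $\omega$. By Lemma 5.1 there is then an affine estimator with absolute bias at most $b$ on $F$ and standard deviation at most $s$.

Define

$$\rho=\sup_{u>0}\frac{\omega(u)}{\sqrt{4+u^2}},$$

and let the supremum be reached at $u=2\tau$, where the limits $\tau=0$ and $\tau=\infty$ are allowed. The tangent to $\rho\sqrt{4+u^2}$ at this point is $2b+su$, with

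$$b=\frac{\rho}{\sqrt{1+\tau^2}},\qquad s=\frac{\rho\tau}{\sqrt{1+\tau^2}}.$$

It lies above $\omega$ by concavity. (If $\tau=\infty$, then $\omega(u)=\rho u$.) Let $T_4$ be the corresponding affine estimator. This is Donoho's estimator for quadratic loss.

For each integer $n\ge5$, take a supporting line $2b_n+s_nu$ of $\omega$ at $u=n$, and let $A_n$ be its affine estimator. Put

$$y_n=\sqrt{n-3},\qquad J_n=[A_n-b_n-s_ny_n,\ A_n+b_n+s_ny_n].$$

Let $T_n$ be the point of $J_n$ nearest to $T_{n-1}$, and set $\hat T=\lim T_n$.

The limit exists almost surely. Indeed, by the Borel–Cantelli lemma $\theta(f)\in J_n$ for all large $n$, and from then on $T_n$ moves monotonically towards $\theta(f)$.

## 3. Estimation under Unknown Smoothness

Let $F_1,\dots,F_k$, $k\ge2$, be convex classes symmetric about zero. Put

$$\omega_{ij}(z)=\sup\{\theta(f)-\theta(g):f\in F_i,\ g\in F_j,\ \|f-g\|\le\varepsilon z\}.$$

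These functions are concave, and $\omega_{ij}=\omega_{ji}$. We take $\varepsilon\le1$ and impose the following condition.

**(A)** There are $0<\gamma_1<\dots<\gamma_k<1$ and $C_0$ such that, with $\mu_i(z)=(\varepsilon z)^{\gamma_i}+\varepsilon z$,

$$\omega_{ij}(z)\le C_0\mu_i(z)\quad(i\le j),\qquad\omega_{jj}(z)\ge\mu_j(z)/C_0,\qquad z\ge0.$$

By Lemma 5.5, (A) holds for any classes $\Sigma_j=\Sigma(\beta_j,L_j)$ with $\beta_1<\dots<\beta_k$.

For a vector $a\in[0,\infty)^k$ of prescribed accuracies, put $\Theta_1=0$ and

$$\Theta_j(p,a)=\max_{i<j}\ \sup_{z\ge0}\ \big(\omega_{ij}(z)-a_i\big)_+\,e^{-z^2/(2p)}.$$

This is what the accuracies on the rougher classes cost on $F_j$ under the power $p$. In the next two theorems the constants depend only on $k$, $C_0$, the $\gamma_i$ and, where indicated, on $\eta$.

**Theorem 3.1.** *Assume (A) and let $\eta\in(0,1]$. For every $a$ there is an estimator $T_a$ such that, for all $j$ and all $p\ge1$,*

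$$R_p(T_a,F_j)\le\big(a_j^p+\eta\,\Theta_j^p(p,a)\big)^{1/p}+C_\eta M_p(F_j).$$

**Theorem 3.2.** *Assume (A). There are constants $C,C'$ with the following property. Let $T$ be any estimator with finite $L_1$ risks, and put $a_i=R_1(T,F_i)+C\varepsilon^{\gamma_i}$. Then, for all $j$ and all $p\ge1$,*

$$R_p(T,F_j)\ge\max\{a_j,\Theta_j(p,a)\}-C'M_p(F_j).$$

*Remark 3.1.* Thus for every such $T$ there is one vector $a$ with

$$R_p(T_a,F_j)\le(1+\eta)R_p(T,F_j)+C'_\eta M_p(F_j)\qquad\text{for all }j\text{ and }p.$$

The last term is negligible wherever the price of adaptation tends to infinity.

We now return to Hölder classes and first consider fixed powers. Let $G_j(\delta)=c_j\delta^{\gamma_j}$ be the function $G$ of the class $\Sigma_j$, and put

$$r_j(\lambda)=G_j\big(\varepsilon\sqrt{2\lambda\ln(1/\varepsilon)}\big).$$

In this notation (1.1) is $r_j(p(\gamma_k-\gamma_j))$.

**Theorem 3.3.** *Let $\beta_1<\dots<\beta_k$ and $\varepsilon\to0$.*

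(i) *Suppose $R_1(T_\varepsilon,\Sigma_i)\le(1+o(1))r_i(\lambda)$ for some $\lambda>0$. Then, for all $j>i$ and each fixed $p\ge1$,*

$$R_p(T_\varepsilon,\Sigma_j)\ge\varepsilon^{\gamma_i+\lambda/p+o(1)}.$$

(ii) *Let $\beta_k\le2$, $\lambda_1,\dots,\lambda_{k-1}>0$ and $\lambda_k=0$. There are estimators such that, for all $j$ and each fixed $p\ge1$,*

$$R_p(T_\varepsilon,\Sigma_j)\le(1+o(1))r_j(\lambda_j)+O(\varepsilon^{\gamma_j})+\sum_{i<j}o(\varepsilon^{\gamma_i+\lambda_i/p}).$$

*Remark 3.2.* This gives three limits on any improvement of (1.1).

- An estimator that attains (1.1) on $\Sigma_i$ for the power $q$ misses the minimax rate on $\Sigma_k$, under each $p>q$, by at least the factor $\varepsilon^{-(1-q/p)(\gamma_k-\gamma_i)+o(1)}$.
- An estimator with risk $\varepsilon^{\gamma_k+o(1)}$ on $\Sigma_k$ for the power $p$ exceeds (1.1) on $\Sigma_i$, under each $q<p$, by at least the asymptotic factor $(p/q)^{\gamma_i/2}$. For $\beta_k\le2$ this factor is attained, by (ii) with $\lambda_i=p(\gamma_k-\gamma_i)$.
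- No estimator has risk $O((\varepsilon^2\ln(1/\varepsilon))^{\gamma_j/2})$ on two of the classes for every $p$, whatever constants are allowed.

Finally we ask for the analogue of Theorem 2.1. For a family $\mathcal F$ of classes define

$$\pi_\varepsilon=\inf_T\ \sup_{F\in\mathcal F}\ \sup_{p\ge1}\ \frac{R_p(T,F)}{M_p(F)}.$$

**Theorem 3.4.** (i) *Let $\mathcal F=\{\Sigma_1,\dots,\Sigma_k\}$ with $\beta_1<\dots<\beta_k\le2$, and put $\nu_i=\gamma_i/\gamma_k$. Then, as $\varepsilon\to0$,*

$$\pi_\varepsilon\sim\max_{i<k}\ \frac{c_i}{c_k^{\nu_i}}\ \nu_i^{\nu_i}\left(\frac{1-\nu_i}{M_1(\Sigma_i)}\right)^{1-\nu_i}\ \asymp\ \max_{i<k}\varepsilon^{-\gamma_i(1-\nu_i)}.\tag{3.1}$$

(ii) *Let $\mathcal F$ consist of all $\Sigma(\beta,L)$ with $\beta\in[\beta_*,\beta^*]$ and $L\in[L_*,L^*]$, where $0<\beta_*<\beta^*<\infty$ and $0<L_*\le L^*<\infty$. Then*

$$\pi_\varepsilon=\varepsilon^{-\kappa+o(1)},\qquad\kappa=\begin{cases}\gamma_*(1-\gamma_*/\gamma^*),&\gamma_*\ge\gamma^*/2,\\ \gamma^*/4,&\gamma_*<\gamma^*/2.\end{cases}$$

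*Remark 3.3.* For $\beta\in\{1,2\}$, an unknown power alone costs at most 2, and unknown smoothness alone costs a power of the logarithm. Together they cost $\varepsilon^{-1/9}$ in order. In general the conflict is between $p=1$ on $\Sigma_i$ and $p\asymp\varepsilon^{-2(1-\nu_i)}$ on $\Sigma_k$.

**3.1. Estimation Procedure.** Put $\ell(z)=\ln(z+e)$. Consider the pairs $x=(j,n)$ with $1\le j\le k$ and $n=0,1,\dots$. To $x$, and to a second pair $x'=(i,m)$, attach

$$d_x=\max\Big\{a_j,\ \max_{l<j}\big(\omega_{lj}(n)-a_l\big)\Big\}+C_1\mu_j(n+1),\qquad y_{xx'}=n+D\ell(m).\tag{3.2}$$

In Section 5.4 we choose $D$ and $C_1$ so that

$$\omega_{ij}(y_{xx'}+y_{x'x})\le d_x+d_{x'}.\tag{3.3}$$

Apply Lemma 5.1 to $F=F_j$, $F'=F_i$ and a supporting line of $\omega_{ij}$ at $y_{xx'}+y_{x'x}$, with $c'=d_x-sy_{xx'}$. By (3.3), the resulting affine estimator $A_{xx'}$ satisfies

$$\begin{aligned}P_f(A_{xx'}<\theta(f)-d_x)&\le\bar\Phi(y_{xx'}),&&f\in F_j,\\ P_f(A_{xx'}>\theta(f)+d_{x'})&\le\bar\Phi(y_{x'x}),&&f\in F_i.\end{aligned}\tag{3.4}$$

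We set $T_a=\sup_x\inf_{x'}A_{xx'}$.

We now deduce Theorems 3.3 and 3.4 from the preceding results. By (A) and (5.1),

$$M_p(F_j)\asymp\mu_j(\sqrt p)\qquad\text{uniformly in }p\ge1.\tag{3.5}$$

**3.2. Proof of Theorem 3.3.** (i) Take $\lambda'>\lambda$ and $z^2=2\lambda'\ln(1/\varepsilon)$, and let $a$ be as in Theorem 3.2. The proof of that theorem involves only the classes $F_i$ and $F_j$, so the risks on the other classes play no role. By Lemma 5.5, $\omega_{ij}(z)-a_i\ge\varepsilon^{\gamma_i}$ for small $\varepsilon$. Since $M_p\le R_p$, we obtain

$$(1+C')R_p(T_\varepsilon,\Sigma_j)\ge\varepsilon^{\gamma_i+\lambda'/p}.$$

Let $\lambda'\downarrow\lambda$. The argument also applies along any sequence $\varepsilon\to0$.

(ii) Put $z_i^2=2\lambda_i\ln(1/\varepsilon)$. Take $a_i=\max_{j>i}\omega_{ij}(z_i)$ for $i<k$, and $a_k=0$. Lemma 5.5 gives $a_i\sim r_i(\lambda_i)$ for $i<k$.

For $z\ge z_i$, concavity gives $\omega_{ij}(z)-a_i\le a_i(z-z_i)/z_i$. Also $z^2\ge z_i^2+2z_i(z-z_i)$. So the $i$-th term of $\Theta_j$ is at most

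$$p\,a_iz_i^{-2}\varepsilon^{\lambda_i/p}=o(\varepsilon^{\gamma_i+\lambda_i/p}).$$

Apply Theorem 3.1 with $\eta=1$. □

**3.3. Proof of Theorem 3.4.** Write $m_i=M_1(F_i)\asymp\varepsilon^{\gamma_i}$. The first maximum in (3.1) equals

$$\Pi=\max_{i<k}\ \sup_{\delta>0}\frac{G_i(\delta)}{m_i+G_k(\delta)},$$

because the supremum is reached when $G_k(\delta)=\nu_im_i/(1-\nu_i)$.

*Lower bound.* Suppose all risk ratios of $T$ are at most $B$. Fix $i<k$ and take the maximizing $\delta\asymp\varepsilon^{\nu_i}$. Put $z=\delta/\varepsilon$ and $p=z^2/\gamma_k$. Then $p\to\infty$ and $\varepsilon^2p\to0$, so (2.1) gives $M_p(\Sigma_k)\sim e^{-z^2/(2p)}G_k(\delta)$. Theorem 3.2 and Lemma 5.5 yield, for a constant $C$,

$$G_i(\delta)-(B+C)m_i\le(1+o(1))(B+C)G_k(\delta).$$

Hence $B\ge(1-o(1))\Pi$. We have not used $\beta_k\le2$. Applying this to two classes, with $\gamma_1=\max(\gamma_*,\gamma^*/2)$ and $\gamma_2=\gamma^*$, gives the lower bound in (ii).

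*Upper bound.* Assume (A), let $B=B_\varepsilon\to\infty$, and suppose that

$$\omega_{ij}(z)\le B\big(m_i+\tfrac12\omega_{jj}(2z)\big)\qquad\text{for all }i<j,\ z\ge0.\tag{3.6}$$

We show that $\pi_\varepsilon\le(1+o(1))B$. Take $a_i=Bm_i$, so that $a_i\le BM_p(F_i)$. By (A), $\omega_{ij}(z)>a_i$ is possible only if $z+1\ge cB$, where $c>0$ is a constant. For such $z$, use (3.6), concavity, and Lemma 5.2(b) with $u=2z-2$:

$$(\omega_{ij}(z)-a_i)e^{-z^2/(2p)}\le\frac{Bz}{z-1}\,\frac{\omega_{jj}(2z-2)}2\,e^{-z^2/(2p)}\le\frac{Bz}{z-1}M_p(F_j).$$

The claim follows from Theorem 3.1, since $\eta$ is arbitrary.

For (i), fix $\eta>0$. By Lemma 5.5 there is $\delta_0$ such that, for $\varepsilon z\le\delta_0$,

$$\omega_{ij}(z)\le(1+\eta)G_i(\varepsilon z),\qquad G_k(\varepsilon z)\le G_j(\varepsilon z)\le\tfrac12\omega_{jj}(2z).$$

For $\varepsilon z>\delta_0$ the ratio $\omega_{ij}(z)/\omega_{jj}(2z)$ is bounded. Hence (3.6) holds with $B=(1+\eta)\Pi$ for small $\varepsilon$, which proves (i).

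For (ii), take a grid $\gamma_*=\gamma_1<\dots<\gamma_k=\gamma^*$ of mesh at most $\eta$. Let $F_l$ be the sum of $\Sigma(\beta_l,L^*)$ and the space of polynomials of degree less than $\beta^*$. These classes satisfy (A) by Lemma 5.5. The weighted arithmetic–geometric mean inequality gives

$$(\varepsilon z)^{\gamma_i}\le\varepsilon^{-\gamma_i(1-\gamma_i/\gamma_j)}\big(\varepsilon^{\gamma_i}+(\varepsilon z)^{\gamma_j}\big),$$

so (3.6) holds with $B=C\varepsilon^{-\kappa}$.

Given $(\beta,L)$, let $\beta_l$ be the largest grid point not exceeding $\beta$. Subtracting a Taylor polynomial shows that $\Sigma(\beta,L)\subset F_l$. One smooth bump shows that $v_\beta$ is bounded away from zero on $[\beta_*,\beta^*]$. So (5.1) and Lemma 5.5 give

$$M_p(F_l)\le C\varepsilon^{-\eta}M_p(\Sigma(\beta,L))$$

uniformly in $p,\beta,L$. Thus $\pi_\varepsilon\le C_\eta\varepsilon^{-\kappa-\eta}$ for every $\eta>0$. □

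## 4. Further Developments

**4.1. Small powers.** For a given Hölder class, the best ratio over the whole range $p\ge1$ lies asymptotically between $2^{1/(2\beta+1)}$ and 2. We have shown that the first value is exact for large $p$. We do not know whether it is exact over the whole range.

**4.2. A continuum of classes.** Our lower bounds apply to every family that contains the two classes involved. The constants in Theorem 3.1, however, depend on $k$. For an interval of smoothness we have therefore obtained only the exponent of $\pi_\varepsilon$.

**4.3. Other functionals and models.** Theorem 2.1 needs only convexity, and Theorems 3.1 and 3.2 need in addition only symmetry and (A). They are not tied to Hölder constraints or to the value at a point. Gaussian noise is used throughout, and we make no claim for other models.

## 5. Proofs

**5.1. Two lemmas.** The first lemma is the duality of Donoho (1994) and Cai and Low (2005).

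**Lemma 5.1.** *Let $F,F'$ be nonempty convex sets and $s\ge0$. Suppose that $\theta(f)-\theta(g)\le c+s\|f-g\|/\varepsilon$ for all $f\in F$, $g\in F'$. For any real $c'$ there is an affine estimator $A$, with standard deviation at most $s$, such that*

$$E_fA\ge\theta(f)-c'\ \text{ on }F,\qquad E_gA\le\theta(g)+c-c'\ \text{ on }F'.$$

*Proof.* The convex set of pairs $(f-g,\theta(f)-\theta(g))$ does not meet the open convex set $\{(v,t):t>c+s\|v\|/\varepsilon\}$. A separating hyperplane cannot be vertical, since the second set projects onto all of $L^2$. It therefore gives $\psi\in L^2$ with $\|\psi\|\le s/\varepsilon$ and

$$\theta(f)-\theta(g)-\langle\psi,f-g\rangle\le c.$$

Take $A=\int\psi\,dX+\sup_{f\in F}(\theta(f)-\langle\psi,f\rangle)-c'$. □

Put $w(u)=\sqrt{1+u^2/4}\;e^{u^2/8}$.

**Lemma 5.2.** (a) *Let $\|f-g\|\le\varepsilon u$ and let $S$ be an event. If $P_f(S)\ge\bar\Phi(y)$, then $P_g(S)\ge\bar\Phi(y+u)$. Also $P_f(S^c)+P_g(S)\ge2\bar\Phi(u/2)$.*

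(b) *We have $\omega^p(u)\le(2M_p)^pe^{u^2/8+u/2}$ for $p\ge1$, and $\omega^p(u)\le(2M_p)^pw(u)$ for $p\ge2$.*

(c) *If $\alpha<\bar\Phi(u/2)$, then $\omega(u)\le2N_\alpha$.*

*Proof.* Part (a) is the Neyman–Pearson lemma, and (c) follows from its second statement.

For (b), let $\|f-g\|=2\varepsilon t\le\varepsilon u$ and $\Delta=\theta(f)-\theta(g)>0$. With respect to $P_{(f+g)/2}$ the two laws have densities $q_\pm=e^{\pm t\xi-t^2/2}$. The errors $x_\pm$ of an estimator at $f$ and $g$, divided by $\Delta/2$, satisfy $x_++x_-\ge2$.

By Hölder's inequality, $(q_+x_+^p+q_-x_-^p)/2$ is at least the power mean of $q_+,q_-$ of order $-1/(p-1)$. This mean is at least $\min q_\pm=e^{-t^2/2-t|\xi|}$, whose expectation is at least $e^{-t^2/2-t}$. For $p\ge2$ it is at least the harmonic mean

$$e^{-t^2/2}/\cosh(t\xi)\ge e^{-t^2/2-t^2\xi^2/2},$$

and the last expression has expectation $1/w(2t)$. □

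Since $\|\xi\|_p\le\sqrt p$, the two lemmas with $u=2\sqrt p$ give

$$e^{-3/2}\,\omega(2\sqrt p)\le2M_p\le\omega(2\sqrt p).\tag{5.1}$$

**5.2. Proof of Theorem 2.1.** If $\rho=0$, then $\theta$ is constant and $\hat T$ is exact. Otherwise rescale $\theta$ so that $\rho=1$.

**Lemma 5.3.** $M_2^2\ge0.8$ *and* $M_1\ge0.532$.

*Proof.* Restrict the model to the segment between $f,g\in F$, with $\|f-g\|=2\varepsilon t$ and $\Delta=\theta(f)-\theta(g)$. If $t>0$, this is estimation of the mean of $N(x,1)$, $|x|\le t$, with errors multiplied by $\Delta/(2t)$. A lower bound $ct/\sqrt{1+t^2}$ in that problem gives $M_p\ge c\Delta/\sqrt{4+4t^2}$. For $t=0$ and $c\le1$ the last bound is trivial. Taking the supremum over $f,g$ gives $M_p\ge c$.

The minimax mean squared error for the bounded normal mean is at least $0.8\,t^2/(1+t^2)$ (Donoho, Liu and MacGibbon, 1990). This proves the first claim.

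Let $m(t)$ be the minimax absolute error. For $x<x'$ and any $v$, Lemma 5.2(a) gives

$$P_x(T>v)+P_{x'}(T\le v)\ge2\bar\Phi((x'-x)/2).\tag{5.2}$$

Integrating over $v\in(x,x')$,

$$E_x(T-x)_++E_{x'}(x'-T)_+\ge2(x'-x)\bar\Phi((x'-x)/2).$$

Use this for the pair $(-t,t)$, and then for the two pairs $(-t,0)$ and $(0,t)$. We get

$$m(t)\ge2t\bar\Phi(t),\qquad m(t)\ge\tfrac43t\bar\Phi(t/2).$$

Next, in the manner of Ziv and Zakai (1969), put $v=x+h$ and $x'=x+2h$ in (5.2). Integrating over $x\in[-t,t-2h]$ and $h\in(0,t)$ gives

$$m(t)\ge2\int_0^t(1-h/t)\bar\Phi(h)\,dh\ge\sqrt{2/\pi}-\frac1{2t}.$$

We compare these three bounds with $H(t)=0.532\,t/\sqrt{1+t^2}$.

- For $t\le0.6$ use the first, since $2\bar\Phi(0.6)>0.548$.
- On $[0.6,1.38]$ the second is concave, with end values above $0.305$ and $0.450$. Also $H(t)\le0.532(1+t)/\sqrt8$, and this line has end values below $0.301$ and $0.448$.
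- For $t\ge1.38$ use the third. The function $H(t)+1/(2t)$ decreases, and at $1.38$ it is below $0.794<\sqrt{2/\pi}$.

Hence $m\ge H$. □

The first inequality of the next lemma is known from the study of biased confidence intervals; see Kaplan and Liu (2024).

**Lemma 5.4.** *Let $Z_0=|T_4-\theta(f)|$. Then $P(Z_0>x)\le2\bar\Phi(x)$ for $x\ge\sqrt3$, and $P(Z_0>\omega(u))\le2\bar\Phi(u)$ for $\sqrt3\le u\le3$.*

*Proof.* The error is normal with second moment at most $b^2+s^2=1$. For the first claim, by scaling and continuity, we may take its mean to be $h=\tanh y$ and its standard deviation $1/\cosh y$, with $y\ge0$. The probability is then

$$\bar\Phi(x\cosh y-\sinh y)+\bar\Phi(x\cosh y+\sinh y).$$

Its derivative in $y$ has the sign of $(1-xh)e^{2xh/(1-h^2)}-(1+xh)$. This is negative if $xh\ge1$. If $xh<1$ it is nonpositive, because $x^{2j}\ge2j+1$ implies $\operatorname{artanh}(xh)\ge xh/(1-h^2)$ term by term. So the maximum is at $y=0$.

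For the second claim, note that $\omega(2\tau)=2/b\ge2\tau$. Concavity and monotonicity give $\omega(u)\ge\min(u,2/b)$, and this also holds for $\tau=0$ and $\tau=\infty$. If $bs=0$, then $P(Z_0>2/b)=0$. Otherwise

$$P(Z_0>2/b)\le\bar\Phi\Big(\frac{b^2+2s^2}{bs}\Big)+\bar\Phi\Big(\frac2{bs}\Big)\le\bar\Phi(2\sqrt2)+\bar\Phi(4)<2\bar\Phi(3).$$

Combine this with the first claim. □

*The error of $\hat T$.* Fix $f\in F$ and put $Z=|\hat T-\theta(f)|$. We have $|A_n-\theta(f)|\le b_n+s_n|\xi_n|$ with standard normal variables $\xi_n$. Put

$$V=\sup_{n\ge5}(|\xi_n|-y_n)_+.$$

The distance from $\theta(f)$ to $J_n$ is at most $s_nV$. Therefore

$$|T_n-\theta(f)|\le\max\{|T_{n-1}-\theta(f)|,\ s_nV\}.\tag{5.3}$$

Moreover, $s_n\le\omega(n)/n\le\omega(u)/u$ for $u\le n$. In particular $s_n^2\le29/25=1.16$, and

$$Z\le\max\{Z_0,\sqrt{1.16}\,V\}.$$

Let $\chi(y)=E(|\xi|-y)_+^2=2(1+y^2)\bar\Phi(y)-2y\varphi(y)$. The function $\chi(y)e^{y^2/2}$ decreases, so

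$$EV^2\le\chi(\sqrt2)+\chi(\sqrt3)+\frac{\chi(2)}{1-e^{-1/2}}<0.0568+0.0248+0.0294=0.111.$$

Hence

$$EZ^2\le1+1.16\cdot0.111<1.13.\tag{5.4}$$

We shall use the inequality $\bar\Phi(x+y)\le\bar\Phi(x)e^{-xy-y^2/2}$ for $x,y\ge0$. Since $\sum_{n\ge5}e^{-y_n^2/2}<1$, it gives $P(V>x)\le2\bar\Phi(x)e^{-\sqrt2x}$. With Lemma 5.4 and (5.3) we obtain

$$P(Z>\sqrt{3.2})\le2\bar\Phi(1.788)+P(V>1.66)<0.084,\tag{5.5}$$

$$P(Z>\omega(u))\le2\bar\Phi(u)(1+e^{-\sqrt2u}),\qquad\sqrt3\le u\le3.\tag{5.6}$$

For $u=2$, $2.5$ and $3$, the last bound is below $0.049$, $0.013$ and $0.0028$ respectively.

Put $z_n=n-y_n$. If $|\xi_n|\le z_n$, every point of $J_n$ is within $2b_n+s_nn=\omega(n)$ of $\theta(f)$. Applying (5.3) to the later steps, we get

$$P(Z>\omega(n))\le2\bar\Phi(z_n)+P(V>n)\le2.002\,\bar\Phi(z_n),\qquad n\ge5.\tag{5.7}$$

*Powers $1\le p\le2$.* By (5.4) and Lemma 5.3,

$$R_p(\hat T)\le\sqrt{1.13}<1.064\le2M_1\le2M_p.$$

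*Powers $p\ge2$.* Put $N=2M_p$, so that $N\ge\sqrt{3.2}$. If $Z\le N$, then $(Z/N)^p\le Z^2/3.2$. If $Z\le\omega(u)$, then $(Z/N)^p\le w(u)$ by Lemma 5.2(b). Since $w(2.5)<3.5$, $w(3)<5.6$ and $w(5)<62$, in all cases

$$\begin{aligned}(Z/N)^p\le{}&\frac{Z^2}{3.2}+2.5\cdot\mathbf 1(Z>\sqrt{3.2})+2.1\cdot\mathbf 1(Z>\omega(2.5))\\&+56.4\cdot\mathbf 1(Z>\omega(3))+\sum_{n\ge5}w(n+1)\mathbf 1(Z>\omega(n)).\end{aligned}$$

By (5.7), the expectation of the series is at most $\sum_{n\ge5}2.002\,w(n+1)\bar\Phi(z_n)$. The first term is below $0.1$. We have $z_n\ge0.71n$ and $z_{n+1}-z_n\ge0.68$, so the ratio of consecutive terms is at most

$$\tfrac76\exp\{(2n+3)/8-0.24(2n+1)\}<\tfrac12.$$

The sum is therefore below $0.2$. Now (5.4)–(5.6) give

$$E(Z/N)^p<0.354+0.210+0.028+0.158+0.2<1.$$

*Confidence radii.* Let $\pi(u)$ denote the bound in (5.6) or (5.7). By Lemma 5.2(c),

$$Q_\alpha(\hat T)\le\omega(u)\le2N_\alpha\qquad\text{whenever }\pi(u)\le\alpha<\bar\Phi(u/2).$$

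These intervals, for $u=2,3,5,6,7,\dots$, cover $(0,0.15]$. Indeed, $\bar\Phi(1)>0.15$, $\bar\Phi(1.5)>0.049$ and $\bar\Phi(2.5)>0.0028$. For $n\ge5$ we have $z_n\ge(n+2)/2$, so

$$\pi(n)\le2.002\,e^{-3/2}\,\bar\Phi((n+1)/2)<\bar\Phi((n+1)/2).$$

Theorem 2.1 is proved. □

**5.3. Proof of Theorems 2.2 and 2.3.** We first compute the moduli.

**Lemma 5.5.** *Let $F_j=\Sigma(\beta_j,L_j)$ with $\beta_1<\dots<\beta_k$.*

(a) *For all $z$ we have $\omega_{ij}(z)\ge G_i(\varepsilon z)$ and $\omega_{jj}(z)\ge\max\{2^{1-\gamma_j}G_j(\varepsilon z),\varepsilon z\}$.*

(b) *Condition (A) holds. It remains true if all polynomials up to a fixed degree are added to each class.*

(c) *As $\varepsilon z\to0$, $\omega_{jj}(z)\sim2^{1-\gamma_j}G_j(\varepsilon z)$. If $i<j$ and $\beta_j\le2$, then $\omega_{ij}(z)\sim G_i(\varepsilon z)$.*

*Proof.* Put $\delta=\varepsilon z$. Differences of elements of $\Sigma(\beta,L)$ form the class $\Sigma(\beta,2L)$.

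(a) Use constant functions, and the functions $Lh^\beta g((t-t_0)/h)$, where $g$ is admissible for $v_\beta$ and $Lh^{\beta+1/2}=\delta$.

(b) Let $g$ be a difference of elements of $F_i$ and $F_j$, $i\le j$, with $\|g\|\le\delta$. It is a polynomial of bounded degree plus $O(|t-t_0|^{\beta_i})$. Equivalence of norms for polynomials on $[t_0-h,t_0+h]$ gives

$$|g(t_0)|\le C(h^{\beta_i}+\delta h^{-1/2}).$$

Take $h=\min\{\delta^{2/(2\beta_i+1)},t_0,1-t_0\}$. The lower bound in (A) follows from (a).

(c) Let $v_\beta(K)$ be defined like $v_\beta$, with $[-K,K]$ in place of $\mathbb R$. For $K\ge1$, admissible functions have uniformly bounded Taylor polynomials at zero. The Arzelà–Ascoli theorem and Fatou's lemma then give $v_\beta(K)\to v_\beta$ as $K\to\infty$. Rescaling the window $|t-t_0|\le Kh$, with $h$ as in (a), proves the first claim.

For the second, let $g=g_1+g_2$ with $g_1\in F_i$, $g_2\in F_j$ and $\|g\|\le\delta$. Take $h$ corresponding to $F_i$. On the window, replace all three functions by their even parts about $t_0$. This keeps their values at $t_0$ and does not increase the norm or the Hölder constants.

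Since $\beta_j\le2$, we now have $|g_2(t)-g_2(t_0)|\le L_j|t-t_0|^{\beta_j}$. So the function $g_1+g_2(t_0)$ satisfies the constraint of $F_i$ and takes the value $g(t_0)$ at $t_0$. Its norm on the window is at most

$$\delta+O(h^{\beta_j+1/2})=(1+o(1))\delta.$$

Rescale and let $K\to\infty$ as before. □

*Proof of Theorem 2.2.* Put $z=\sqrt{\gamma p}$. Lemma 5.2(b) with $u=2z$ gives $M_p\ge(1-o(1))e^{-\gamma/2}G(\varepsilon z)$.

Let $U\ge0$ satisfy $P(U>x)\le e^{-(1+o(1))x^2/2}$ as $x\to\infty$, uniformly in $\varepsilon$ and $f$. Then $\ln Ee^{\lambda U}\le(1+o(1))\lambda^2/2$ as $\lambda\to\infty$. If $t\to\gamma$, it follows that

$$\|1-t+tU/z\|_p\le e^{-t}\big(Ee^{ptU/z}\big)^{1/p}\le e^{-\gamma/2}+o(1).\tag{5.8}$$

By Lemma 5.5(c), $\omega(xz)/\omega(z)\to x^\gamma$ for each $x>0$. By concavity, a supporting slope $\sigma$ at $u=z$ or $u=2z$ therefore satisfies $t=\sigma u/\omega(u)\to\gamma$.

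The affine estimator for the supporting line at $2z$ has error at most $\frac12\omega(2z)(1-t+t|\xi|/z)$. By (5.8), this gives the matching upper bound for $M_p$.

For $\hat T$, let $U=\min\{n\ge5:Z\le\omega(n)\}$. It has the required tail by (5.7). The supporting line at $z$ gives $Z\le\omega(z)(1-t+tU/z)$. Apply (5.8) and $\omega(z)\sim2^{1-\gamma}G(\varepsilon z)$. □

*Proof of Theorem 2.3.* For $f\in F$, the event $|T_\varepsilon-\theta(f)|\le2R_1(T_\varepsilon)$ has $P_f$-probability at least $1/2$. By Lemma 5.2(a), its $P_g$-probability is at least $\bar\Phi(z)$ whenever $\|f-g\|\le\varepsilon z$. With $z=\sqrt{\gamma p}$ we get

$$R_p(T_\varepsilon)\ge\big(\omega(z)-2R_1(T_\varepsilon)\big)\bar\Phi(z)^{1/p}=(2^{1-\gamma}-o(1))M_p.$$

In the first infimum it suffices to consider estimators with $R_1\le2M_1=O(\varepsilon^\gamma)$. The bound just proved applies to them with $p=1/\varepsilon$.

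In the second we may similarly assume $Q_{0.15}(T)\le2N_{0.15}=O(\varepsilon^\gamma)$. Take $\alpha=\varepsilon$, and define $z,z'$ by $\bar\Phi(z)=2\alpha$ and $2\bar\Phi(z')=\alpha$. The same argument gives $Q_\alpha(T)\ge\omega(z)-Q_{0.15}(T)$, while Lemma 5.1 gives $N_\alpha\le\omega(2z')/2$. Since $z\sim z'\to\infty$, the ratio is at least $2^{1-\gamma}-o(1)$. □

**5.4. Proof of Theorems 3.1 and 3.2.** Both proofs use the fact that a logarithmic change of $z$ has little effect on the modulus.

**Lemma 5.6.** *Assume (A). If $i\le j$, $0\le z'\le z$ and $z-z'\le D\ell(z)$, then*

$$\omega_{ij}(z)-\omega_{ij}(z')\le C_D(\varepsilon^{\gamma_i}+\varepsilon z).$$

*Proof.* By concavity the difference is at most $\min\{1,D\ell(z)/z\}\,C_0\mu_i(z)$. The function $z^{\gamma_i}\min\{1,D\ell(z)/z\}$ is bounded, because $\gamma_i<1$. □

*Proof of Theorem 3.1.* Choose $D\ge2$ so large that $k\sum_{m\ge0}(m+e)^{-D^2/2}\le\eta/4$.

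We verify (3.3). By symmetry let $i\le j$. Lemma 5.6, subadditivity of $\omega_{ij}$ and (A) give

$$\omega_{ij}(y_{xx'}+y_{x'x})\le\omega_{ij}(n)+C\big(\mu_i(m+1)+\mu_j(n+1)\big).$$

If $i<j$, the first terms of $d_x$ and $d_{x'}$ in (3.2) sum to at least $(\omega_{ij}(n)-a_i)+a_i$. If $i=j$, then $\omega_{jj}(n)\le C_0\mu_j(n+1)$. So (3.3) holds with $C_1=C+C_0$.

Now let $f\in F_j$ and $x=(j,n)$. We have

$$\inf_{x'}A_{xx'}\le T_a\le\sup_{x'}A_{x'x}.$$

Hence (3.4) and the choice of $D$ give

$$P_f(|T_a-\theta(f)|>d_x)\le2k\sum_{m\ge0}\bar\Phi(n+D\ell(m))\le\eta\,2^{-n-1}e^{-(n+1)^2/2}.$$

In particular $T_a$ is almost surely finite. Let $U$ be the least $n$ with $|T_a-\theta(f)|\le d_{(j,n)}$. Then $P_f(U=n)\le\eta2^{-n}e^{-n^2/2}$ for $n\ge1$.

The first term of $d_{(j,n)}$ equals $a_j$ for $n=0$, and it is always at most $\max\{a_j,\Theta_je^{n^2/(2p)}\}$. Evaluated at $n=U$, its $p$-th moment is thus at most $a_j^p+\eta\Theta_j^p$.

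For the second term, concavity gives

$$\mu_j(U+1)\le\mu_j(\sqrt p)\big(1+(U+1)/\sqrt p\big).$$

Since $\|U\|_p\le C\sqrt p$, its $L_p$ norm is at most $CM_p(F_j)$ by (3.5). Minkowski's inequality completes the proof. □

*Proof of Theorem 3.2.* The bound involving $a_j$ follows from $R_1\le R_p$ and (3.5).

Fix $i<j$ and write $R=R_1(T,F_i)$. It suffices to consider $z$ with $\omega_{ij}(z)>R$. For such $z$, (A) gives $R\le2C_0\varepsilon^{\gamma_i}(z+1)$. For $f\in F_i$ consider the event

$$S=\{|T-\theta(f)|\le R+\varepsilon^{\gamma_i}\}.$$

By Markov's inequality,

$$P_f(S)\ge\frac{\varepsilon^{\gamma_i}}{R+\varepsilon^{\gamma_i}}\ge\frac1{2C_0(z+1)+1}\ge\bar\Phi(D\ell(z)),$$

for a constant $D$ depending only on $C_0$.

Put $z'=(z-D\ell(z)-2)_+$. Suppose $z'>0$, and let $g\in F_j$ satisfy $\|f-g\|\le\varepsilon z'$. Lemma 5.2(a) gives

$$P_g(S)\ge\bar\Phi(z-2)\ge e^{-z^2/2}.$$

On $S$ we have $|T-\theta(g)|\ge\theta(f)-\theta(g)-R-\varepsilon^{\gamma_i}$. Taking the supremum over such pairs $f,g$, we obtain

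$$R_p(T,F_j)\ge\big(\omega_{ij}(z')-R-\varepsilon^{\gamma_i}\big)e^{-z^2/(2p)}.$$

This also holds if $z'=0$, since $\omega_{ij}(0)=0$. By Lemma 5.6, for a suitable $C$ the right side is at least

$$\big(\omega_{ij}(z)-R-C\varepsilon^{\gamma_i}\big)e^{-z^2/(2p)}-C\varepsilon ze^{-z^2/(2p)}.$$

The last term is at most $C\varepsilon\sqrt p\le C'M_p(F_j)$ by (3.5). Taking the supremum over $z$ and $i$ proves the theorem. □

## References

[1] Bahadur, R.R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* **22** 229–252.

[2] Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

[3] Cai, T.T. and Low, M.G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* **33** 2311–2343.

[4] Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R.I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44** 2695–2725.

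[5] Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

[6] Donoho, D.L., Liu, R.C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

[7] Juditsky, A. and Nemirovski, A. (2018). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. arXiv:1804.00355.

[8] Kaplan, D.M. and Liu, X. (2024). Confidence intervals for intentionally biased estimators. *Econometric Reviews* **43**.

[9] Klemelä, J. and Tsybakov, A.B. (2001). Sharp adaptive estimation of linear functionals. *Ann. Statist.* **29** 1567–1600.

[10] Korostelev, A. (1996). A minimaxity criterion in nonparametric regression based on large-deviations probabilities. *Ann. Statist.* **24** 1075–1083.

[11] Lepski, O.V. (1990). One problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 459–470.

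[12] Lepski, O.V. and Spokoiny, V.G. (1997). Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.* **25** 2512–2546. Preprint, October 1994.

[13] Ma, T., Verchand, K.A. and Samworth, R.J. (2024). High-probability minimax lower bounds. arX
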